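# The Price of Exactness in Stable Finite-Time Consensus over Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time consensus sequences average exactly in finitely many combination steps, but short and stable ones are known mainly for specially designed topologies. We study arbitrary connected graphs with $K$ agents. Our matrices are symmetric with unit row sums and may have negative entries. A sequence is *stable* if all products of consecutive matrices have norm bounded by a constant. We prove that every graph has a stable exact sequence of length $\sqrt\chi+\beta$, up to a factor polylogarithmic in $K$. Here $\chi$ is the inverse spectral gap of the best static nonnegative matrix, and $\beta$ is the largest ratio between the size of an independent set and that of its neighborhood. Length $\Omega(\beta)$ is always necessary, which identifies, up to logarithms, the graphs on which stable exact consensus can match Chebyshev acceleration. On trees, and on graphs whose blocks have polylogarithmic degree, both terms are necessary. Finally, we exhibit trees on which stable sequences reach error $\epsilon$ in $O(\sqrt K\log(1/\epsilon))$ steps but need $\Omega(K)$ steps to be exact. Up to logarithms, no tree has a larger gap.

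## I. Introduction

We consider $K\ge2$ agents linked by a connected undirected graph $\mathcal G$. Decentralized learning algorithms alternate local updates with combination steps $x\leftarrow A_ix$, where $A_i$ respects the graph. The quality of a sequence $A_1,\dots,A_\tau$ is measured by

$$\epsilon_\tau\triangleq\|A_\tau\cdots A_1-\Pi\|,\qquad \Pi\triangleq\tfrac1K\mathbb 1\mathbb 1^{\mathsf T}. \tag{1}$$

It is an exact finite-time consensus (FTC) sequence if $\epsilon_\tau=0$, and an approximate one if $0<\epsilon_\tau<1$.

Exact sequences were used for gradient tracking in [3]. Fainman and Vlaski [1] considered approximate ones, expressed performance through $\tau/(1-\epsilon_\tau)$, and observed that an approximate sequence can outperform an exact one. Their analysis takes the sequence as given. This leaves two design questions. How short can an exact sequence be on a given graph? How much can be gained by giving up exactness?

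Both questions need a stability requirement. A perturbation introduced by a local update is multiplied by all subsequent matrices, so products of consecutive matrices must stay bounded. Without this requirement, nonsymmetric matrices average exactly in at most twice the radius of the graph [6]. Nulling eigenvalues one at a time [7] is also exact, but can be numerically unstable [2]. Stable exact sequences of length $O(\log K)$ exist when the topology can be chosen [3]–[5]. On general graphs, pairwise exchanges give length $O(K^2)$ [8].

The natural benchmark is Chebyshev acceleration [10] of the fastest mixing matrix [9]. If that matrix has spectral gap $1/\chi$, acceleration reaches error $\epsilon$ in $O(\sqrt\chi\log(1/\epsilon))$ steps. It is not exact, and it uses an extra state variable. Its memoryless form can be ordered to control prefix and suffix products [11], but individual factors can have norm of order $\chi$.

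We show that one combinatorial quantity decides whether a stable exact sequence can match this benchmark:

$$\beta\triangleq\max_{\mathcal I\ne\emptyset\text{ independent}}\frac{|\mathcal I|}{|\mathcal N(\mathcal I)|}, \tag{2}$$

where $\mathcal N(\mathcal I)$ is the set of neighbors of $\mathcal I$. Large degrees alone do not make $\beta$ large. For example, $\beta\le1$ for regular graphs and for graphs with a perfect matching.

**Table I.** Averaging schemes.

| Method | Graphs | Length | Exact | Stable |
|---|---|---|---|---|
| Static matrix [9] | All | $O(\chi\log\frac1\epsilon)$ | No | Yes |
| Chebyshev [10] | All | $O(\sqrt\chi\log\frac1\epsilon)$ | No | With extra memory |
| Spanning tree [6] | All | $\le 2\times$ radius | Yes | Not guaranteed |
| Eigenvalue nulling [7] | All | $\le K-1$ | Yes | Not guaranteed |
| Pairwise exchanges [8] | All | $O(K^2)$ | Yes | Yes |
| Designed topologies [3]–[5] | Special | $O(\log K)$ | Yes | Yes |
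| This work | All | $\widetilde O(\sqrt\chi+\beta)$ | Yes | Yes |

For symmetric matrices with unit row sums and entries of either sign, our contributions are the following:

- We construct a stable exact sequence of length $\widetilde O(\sqrt\chi+\beta)$ on every connected graph, with no restriction on degrees and no extra memory.
- We prove that stable exact sequences need $\Omega(\beta)$ steps on every graph. On trees, and more generally when blocks have polylogarithmic degree, the whole bound is optimal up to logarithms.
- We prove a quadratic separation between stable exact and stable approximate sequences on trees, and show that the exponent two is sharp there.

Stability is weaker than the unit spectral radius assumed in [1]. Section III shows that the upper bound would be false under that assumption.

### A. Notation

We write $A_{m:n}=A_m\cdots A_n$. Norms are Euclidean or spectral, and a contraction is a linear map of norm at most one. The symbol $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides a fixed power of $\log K$. For edge weights $y\ge0$, let $E_y(f)=\sum_e y_e(\nabla_ef)^2$, where $\nabla_e f$ is the difference of $f$ across $e$. The weighted degree of a vertex is the sum of its incident weights.

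## II. Analysis

### A. Proof Sketch

The obstruction to exactness is a rank condition. To forget its own initial value, almost every agent of a large independent set must at some step have self-weight exactly zero. A bounded matrix allows this for only a few agents at a time.

For the upper bound, we group agents into small connected *stations* and store auxiliary numbers as differences between their states. The remaining agents form *satellites*. A hub can serve $k$ satellites simultaneously with weights of order $k^{-1/2}$ and balanced signs. This equalizes them exactly in $\widetilde O(\sqrt k)$ steps, provided each has at least two agents. Single agents must be served in turn, which costs $\widetilde O(\beta)$.

A discrete wave equation then reduces the disagreement while recording an amplified copy of the remaining differences across edges. A routing scheme reconstructs the remaining error from that copy, and we subtract it exactly.

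Several ingredients are borrowed. Lemma 2 adapts the hybrid argument of [12]. Tuning a rotation angle to obtain exactness is familiar from amplitude amplification [13], and our separation parallels that between exact and bounded-error quantum search [14]. The routing uses path lengths in the spirit of [15], a flow estimate related to [16], random intermediate destinations [17], random delays [18], and heavy paths [19].

### B. Preliminaries

**Assumption 1 (Combination matrices).** Each $A_i$ is real and symmetric, $A_i\mathbb 1=\mathbb 1$, and $[A_i]_{k\ell}=0$ whenever $k\ne\ell$ are not adjacent.

All sequences below satisfy this assumption. A sequence is **$B$-stable** if $\|A_{m:n}\|\le B$ for all $1\le n\le m\le\tau$. Necessarily $B\ge1$. If $\epsilon_\tau\le1$, the periodic repetition of a $B$-stable sequence is $B^2$-stable.

Let $\lambda$ be the smallest possible second-largest eigenvalue of a *nonnegative* matrix satisfying Assumption 1, and set $\chi=1/(1-\lambda)\ge\frac12$. A block of $\mathcal G$ is a maximal 2-connected subgraph or a bridge. Let $\Delta$ be the largest degree of an agent within a single block. Thus $\Delta=1$ for trees.

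We use Poincaré inequalities for vertex masses $m_v\ge1$:

$$\min_c\sum_v m_v(f_v-c)^2\le E_y(f)\quad\text{for all }f. \tag{3}$$

Multiplying the edge weights of an optimal nonnegative matrix by $\chi$ gives (3) on $\mathcal G$, with unit masses and weighted degrees at most $\chi$. Applied to an indicator, (3) shows that a set $X$ with at most half the total mass satisfies

$$m(X)\le2y(\partial X), \tag{4}$$

where $\partial X$ is the set of edges leaving $X$. We also use two known facts.

**Rounding [20].** A fractional assignment of jobs to machines can be made integral, using only pairs in its support, so that each load grows by at most the largest job size.

**Sparsification [21], [22].** Consider a connected weighted graph on at most $K$ vertices, with effective resistances $R_e$. Keep each edge independently with probability $p_e=\min\{1,Cy_eR_e\log K\}$, and give it weight $y'_e=3y_e/(2p_e)$. For a suitable absolute constant $C$, we have $E_y\le E_{y'}\le2E_y$ with probability at least $3/4$.

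### C. Necessary Length

**Lemma 1 (Independent sets).** Suppose $\|A_i\|\le B$ for all $i$. If $\epsilon_\tau=0$, then $\tau\ge\beta/(3B^2)$. If $\epsilon_\tau<1$, then $\tau/(1-\epsilon_\tau)\ge\sqrt\beta/(2B)$.

**Lemma 2 (Spectral gap).** Every $B$-stable sequence with $\epsilon_\tau<1$ satisfies

$$\frac{\tau}{1-\epsilon_\tau}\ge\frac1{B^2}\sqrt{\frac{\chi}{8\Delta\log_2(2K)}}.$$

*Proofs.* See Appendix A.

### D. Stations and Satellites

Set $q=\lceil c_0\log K\rceil$ for a sufficiently large absolute constant $c_0$. In this subsection and the next, $K$ exceeds an absolute constant.

**Lemma 3 (Decomposition).** There are an integer $T\ge2$ with $T=\widetilde O(\sqrt\chi+\beta)$ and a partition of the agents into connected sets, called stations and satellites, such that:

1. Each station has between $q$ and $O(\log^2K)$ agents.
2. Each satellite has fewer than $q$ agents and is assigned to an adjacent agent of a station, called its *host*.
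3. Each station $s$ has at most $T$ single-agent satellites. Its mass $m_s$, the number of agents in it and its satellites, is at most $T^2$.
4. There are weights $y$ on pairs of adjacent stations that satisfy (3), with weighted degrees at most $T^2$. Each edge of positive weight is *owned* by one endpoint, and each station owns $O(\log K)$ edges. This last constant does not depend on $c_0$.

*Proof.* See Appendix B.

In each station, reserve four agents as *ports* and $\lfloor(q-4)/2\rfloor$ disjoint pairs as *registers*. A register with states $(u,u')$ has center $(u+u')/2$ and content $(u-u')/\sqrt2$. To erase it is to average the pair.

Divide each station's satellites into $\widetilde O(1)$ *classes*. Satellites in a class have the same size and host. For single-agent satellites, we also require each class to have a power-of-two cardinality. Define three orthogonal subspaces:

- $\mathcal Z$ consists of vectors constant on each station and each class. We write $x_s$ and $x_C$ for the values of $z\in\mathcal Z$.
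- $\mathcal R$ is spanned by the register differences.
- $\mathcal D$ consists of vectors that vanish on stations, are constant on each satellite, and sum to zero on each class.

A *routine* is a sequence whose product maps $\mathcal Z\oplus\mathcal R$ into itself, acts on $\mathcal D$ as a contraction into $\mathcal D$, and annihilates the orthogonal complement of these spaces. Its *action* is the restriction to $\mathcal Z\oplus\mathcal R$. By symmetry, reversing a routine transposes its action.

**Lemma 4 (Primitives).** Let $s_1,\dots,s_k$ be distinct stations adjacent to the same agent of another station $s$. Let $a_j$ be a register of $s_j$, let $b$ be a register of $s$, and suppose $\sum_jw_j^2\le1$. Each of the following actions has an $O(1)$-stable routine of length $\widetilde O(1)$:

(i) any linear map of norm $O(1)$ on $O(1)$ registers of one station;

(ii) $a_j\leftarrow a_j+w_j(x_s-x_{s_j})$ for all $j$;

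(iii) $a_j\leftarrow a_j+w_jb$ for all $j$;

(iv) $b\leftarrow b+w(x_s-x_C)$, for a class $C$ of $s$ and $|w|\le1$.

Actions on disjoint sets of stations can run simultaneously.

*Proof.* See Appendix C.

Call a map $G$ from $\mathcal Z$ to a set of registers $a$ *admissible* if $G=\sum_{j=1}^JG_j$, where $J=\widetilde O(1)$, $\|G_j\|\le1/J$, and each update $a\leftarrow a+G_jz$ is a simultaneous use of (ii) or (iv). A *wave step* is

$$z\leftarrow z-\tfrac12G^{\mathsf T}a,\qquad a\leftarrow a+Gz,\qquad z\leftarrow z-\tfrac12G^{\mathsf T}a. \tag{5}$$

It has length $\widetilde O(1)$ and is $O(1)$-stable, since $(1+1/J)^J\le e$.

For a singular value $\sigma\le1$ of $G$, set $\cos\phi=1-\sigma^2/2$ and $u_n=\sin(n\phi)/\sin\phi$, with $u_n=n$ at $\sigma=0$. On the corresponding coordinates $(z,a)$, $n$ wave steps act as

$$\begin{bmatrix}\cos n\phi&-\sigma(1-\sigma^2/4)u_n\\ \sigma u_n&\cos n\phi\end{bmatrix}. \tag{6}$$

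Since $\sin\phi=\sigma\sqrt{1-\sigma^2/4}$, this matrix has norm at most $2/\sqrt3$. Any number of wave steps, or of inverse wave steps, is therefore $O(1)$-stable. Erasing $a$ before and after $n$ steps gives a contraction $C_n$ on $\mathcal Z$, with multiplier $\cos n\phi$.

Let $\mathcal Z_0\subseteq\mathcal Z$ consist of the vectors for which all satellites of each station share one value.

**Lemma 5 (Equalizing satellites).** There is an $O(1)$-stable sequence of length $\widetilde O(T)$ whose product has range in $\mathcal Z_0$.

*Proof.* See Appendix C.

### E. Reconstruction of the Consensus Error

Call the union of a station's satellites its *body*. Stations and nonempty bodies are *nodes*. We identify $z\in\mathcal Z_0$ isometrically with the numbers $\sqrt{|v|}\,x_v$, where $|v|$ counts the agents of node $v$. These numbers fit in one register per node, with a body using a register of its station.

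**Lemma 6 (Reconstruction).** There are an admissible $G$ with $G\mathbb 1=0$ and $\operatorname{range}G^{\mathsf T}\subseteq\mathcal Z_0$, a power of two $n=\widetilde O(T)$, and a linear map $Y$ such that

$$nYGz=(I-\Pi)z\qquad\text{for all }z\in\mathcal Z_0. \tag{7}$$

The input of $Y$ occupies a second copy of the registers written by $G$, and its output occupies one register per node. An $O(1)$-stable routine of length $\widetilde O(T)$ applies $Y$, erases all other registers, and fixes $\mathcal Z$.

*Proof.* See Appendix D.

### F. Main Results

**Theorem 1.** There are absolute constants $B_0,C,c$ such that every connected graph on $K\ge2$ agents has a $B_0$-stable exact FTC sequence satisfying Assumption 1, with

$$\tau\le C(\sqrt\chi+\beta)(\log_2K)^c. \tag{8}$$

Conversely, every $B$-stable exact FTC sequence satisfying Assumption 1 has $\tau\ge\beta/(3B^2)$.

*Proof.* The converse is Lemma 1. For bounded $K$, apply the cleaning procedure of Appendix C to the whole graph, with no registers.

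Otherwise, first apply Lemma 5. This preserves the average and produces a state $z\in\mathcal Z_0$. Take $G,n,Y$ from Lemma 6 and define

$$S=C_1C_2C_4\cdots C_{n/2}.$$

Since $\prod_{j<\log_2n}\cos(2^j\phi)=u_n/n$, the multiplier of $S$ is $u_n/n$. Thus $S$ is a polynomial in $G^{\mathsf T}G$, preserves $\mathcal Z_0$, and satisfies $S\Pi=\Pi$. Perform four stages.

1. Erase $a$, run $n$ wave steps, add $a$ to its second copy $b$, run $n$ inverse wave steps, and erase $a$. By (6), this fixes $z$ and sets $b\leftarrow b+nGSz$.
2. Set $z\leftarrow S^2z$.
3. Set $b\leftarrow-Y^{\mathsf T}Yb$, using the routine for $Y$, its reversal, and a sign change.
4. Run the reversal of stage 1, which sets $z\leftarrow z+nSG^{\mathsf T}b$. Erase all registers.

Initially $b=0$. By (7), the final state is

$$S^2z-(nYGS)^{\mathsf T}(nYGS)z=S^2z-S(I-\Pi)Sz=\Pi z.$$

The length is $\widetilde O(T)$. A concatenation of $O(1)$-stable sequences whose products are contractions is $O(1)$-stable, since any interval of steps cuts at most two of them. This covers stage 2. The rest consists of a bounded number of $O(1)$-stable parts. ∎

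Let $\tau^\star$ be the least length of a $B_0$-stable exact FTC sequence.

**Corollary 1.** On any family of connected graphs, $\tau^\star=\widetilde O(\sqrt\chi)$ if and only if $\beta=\widetilde O(\sqrt\chi)$. If $\Delta=\widetilde O(1)$, then:

1. $\tau^\star$ equals $\sqrt\chi+\beta$ up to polylogarithmic factors;
2. every $O(1)$-stable sequence with $\epsilon_\tau<1$ satisfies $\tau^\star=\widetilde O\big(\tau^2/(1-\epsilon_\tau)^2\big)$.

*Proof.* Combine Theorem 1 with Lemmas 1 and 2. ∎

The square in the last statement cannot be lowered.

**Theorem 2.** For arbitrarily large $K$, there is a tree on $K$ agents with the following properties under Assumption 1.

1. For every $0<\epsilon\le\frac12$, it has an $O(1)$-stable sequence with $\epsilon_\tau\le\epsilon$ and $\tau=O(\sqrt K\log(1/\epsilon))$.
2. Every exact FTC sequence with $\|A_i\|\le B$ has $\tau=\Omega(K/B^2)$.

*Proof.* See Appendix E.

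## III. Examples and Discussion

**When exactness is cheap.** Suppose $\Delta=\widetilde O(1)$ and $\beta=\widetilde O(\sqrt\chi)$. By Theorem 1 and Lemma 2, no $O(1)$-stable approximate sequence improves the ratio $\tau/(1-\epsilon_\tau)$ of [1] by more than a polylogarithmic factor. This covers graphs of polylogarithmic degree and trees with a perfect matching. On the trees of Theorem 2, by contrast, even error $\exp(-K^{1/4})$ is polynomially cheaper than error zero.

**Unit spectral radius is too restrictive.** Attach $k\ge2$ two-agent paths to one hub. Here $\beta\le2$ and $\chi=O(K)$, so Theorem 1 gives length $\widetilde O(\sqrt K)$.

Suppose instead that every $A_i$ has spectral radius one. Testing $I-A_i\succeq0$ on the indicator of a leg shows that the hub's edge weights are nonnegative. They sum to at most two, because its self-weight is at least $-1$. Hence some two legs receive total weight at most $4\tau/k$ over the sequence. Let $f$ be the difference of their indicators. Inequality (10) below gives $2(1-\epsilon_\tau)\le4\sqrt2\,\tau/k$. Thus $\tau/(1-\epsilon_\tau)=\Omega(K)$.

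**Some graphs beat the benchmark.** Take two cliques of $k$ agents and a hub adjacent to all of them. Then $\chi=\Omega(K)$ by (4), yet four bounded matrices suffice.

First average the hub with the first clique, and average the second clique separately. By linearity, we may assume the resulting values are $1$ and $0$. Next give the hub weights $w$ toward the first clique and $-w$ toward the second, where $w=K^{-1/2}$. Repeat this with opposite signs. The second clique now holds $w^2(k+1)$, which is the network average. Averaging the hub with the first clique finishes.

So the condition on $\Delta$ in the first item of Corollary 1 cannot be dropped. For general graphs with $\beta\ll\sqrt\chi$, our bounds do not determine $\tau^\star$.

## IV. Conclusion

Up to polylogarithmic factors, stable exact consensus matches Chebyshev acceleration precisely when $\beta$ is at most of order $\sqrt\chi$. When $\beta$ is larger, approximate sequences can be quadratically shorter. Our construction uses knowledge of the whole graph, and its logarithmic factors have not been optimized. Finding simpler sequences of comparable length in a decentralized manner remains open.

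## Appendix A: Necessary Length

### A. Proof of Lemma 1

Let $\mathcal I$ attain (2), and put $N=|\mathcal N(\mathcal I)|$. The $\mathcal I\times\mathcal I$ block of $A_i$ is diagonal, say $D_i=\operatorname{diag}(1-\omega_{v,i})$. Here $\omega_{v,i}$ is entry $v$ of $A_i\mathbb 1_{\mathcal N(\mathcal I)}$, so

$$\sum_{v\in\mathcal I}\omega_{v,i}^2\le B^2N. \tag{9}$$

Each step multiplies the rows of the running product indexed by $\mathcal I$ by $D_i$, and adds a matrix of rank at most $N$. The $\mathcal I\times\mathcal I$ block of $A_{\tau:1}-\Pi$ therefore differs from $D_{\tau:1}$ by rank at most $\tau N+1$. Consequently, at most $\tau N+1$ diagonal entries of $D_{\tau:1}$ exceed $\epsilon_\tau$ in modulus.

If $\epsilon_\tau=0$, every other agent of $\mathcal I$ has $\omega_{v,i}=1$ for some $i$. By (9),

$$|\mathcal I|\le\tau N+1+\tau B^2N\le3B^2\tau N.$$

In general, every other agent has $\sum_i|\omega_{v,i}|\ge1-\epsilon_\tau$, because $|\prod_i(1-\omega_{v,i})|\ge1-\sum_i|\omega_{v,i}|$. Cauchy–Schwarz and (9) give

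$$(1-\epsilon_\tau)(|\mathcal I|-\tau N-1)\le\tau B\sqrt{|\mathcal I|N}.$$

If $\tau N+1\le|\mathcal I|/2$, the second claim follows. Otherwise $\tau\ge\max\{1,\beta/4\}\ge\sqrt\beta/2$. ∎

### B. Proof of Lemma 2

The identity $I-A_{\tau:1}=\sum_iA_{\tau:i+1}(I-A_i)$ implies

$$(1-\epsilon_\tau)\|f-\Pi f\|\le B\sum_i\|(I-A_i)f\|. \tag{10}$$

Root the tree of blocks at an agent. At each agent, call a child block with the most descendants *heavy*, and the others *light*. Put the heavy block in the same group as the agent's parent block, if there is one. Every other block starts a new group.

A path to the root crosses at most $\log_2K$ light blocks, since the number of descendants at least doubles at each. Hence a simple path meets at most $2\log_2(2K)$ groups. Also, each group contains at most $2\Delta$ edges at any agent.

Given $f$, multiply its edge differences by independent uniform signs, one per group. Every cycle lies within a block, so the resulting differences come from a function $f'$. Applying Cauchy–Schwarz along a path between each pair of agents, and summing over pairs, gives

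$$\mathbb E\|f'-\Pi f'\|^2\ge\frac{\|f-\Pi f\|^2}{2\log_2(2K)}.$$

Set $y_{k\ell}=\sum_i[A_i]_{k\ell}^2$ on edges. Cross terms between groups vanish in expectation, so $\sum_i\mathbb E\|(I-A_i)f'\|^2\le4\Delta E_y(f)$. Squaring (10) for $f'$ now yields

$$(1-\epsilon_\tau)^2\|f-\Pi f\|^2\le8\Delta B^2\tau\log_2(2K)\,E_y(f).$$

The weighted degrees of $y$ are at most $\tau B^2$. Thus $y/(\tau B^2)$ defines a nonnegative combination matrix. Its spectral gap is at most $1/\chi$, which proves the claim. ∎

## Appendix B: Decomposition

### A. Sparsification with Ownership

Sparsification can also ensure that each vertex owns $O(\log K)$ edges. The edges inside a vertex set $U$ satisfy $\sum y_eR_e\le|U|$, since this sum is the trace of a positive semidefinite contraction of rank at most $|U|$. By the fractional form of Hall's theorem, each $y_eR_e$ can be divided between its endpoints so that every vertex receives at most one. Choose each kept edge's owner at random in these proportions. A Chernoff bound gives the claim. Weighted degrees at most double, as is seen by testing $E_{y'}\le2E_y$ on indicators.

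### B. Proof of Lemma 3

Choose a maximal family of disjoint connected sets of exactly $q$ agents, called *cores*. The remaining components, called *pieces*, have fewer than $q$ agents and are adjacent only to cores.

The single-agent pieces form an independent set. By Hall's theorem, they can be assigned adjacent hosts, with at most $\lceil\beta\rceil$ per host. Start from the weights $y$ given after (3), and add one on these assignment edges. Weighted degrees are now at most $D=\chi+\lceil\beta\rceil$.

Treat each piece $X$ as a job of size $y(\partial X)\le qD$. Assign it fractionally to adjacent agents in proportion to $y$. Fractional loads are at most $D$, so rounding gives loads at most $(q+1)D$. Let $\kappa(X)$ be the core receiving $X$. If $|X|\ge2$, make the receiving agent its host.

Let $\widetilde m_s$ count the agents of core $s$ and of the pieces it hosts. By (4), $\widetilde m_s=\widetilde O(D)$. Contract each core together with its pieces under $\kappa$. The resulting weights $y^\kappa$ have weighted degrees $\widetilde O(D)$.

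For a function $f$ on cores, apply (3) to $f\circ\kappa$. Moving single-agent pieces from $\kappa$ to their hosts changes this vector by squared norm at most $E_{y^\kappa}(f)$, because of the added unit weights. Hence

$$\min_c\sum_s\widetilde m_s(f_s-c)^2\le4E_{y^\kappa}(f). \tag{11}$$

Sparsify $y^\kappa$ with ownership. Each kept edge $\{s,s'\}$ is realized either by an edge between the cores, or by a piece $X$ adjacent to both with $\kappa(X)\in\{s,s'\}$. Fix one realization per edge. Give each piece so used to the owner of one edge that uses it.

A station is a core together with the $O(\log K)$ pieces it receives. All other pieces are satellites. Thus $m_s\le O(\log K)\widetilde m_s$.

If an edge $\{s,s'\}$ uses a piece now in a third station $s''$, replace it by $\{s,s''\}$ and $\{s'',s'\}$, each with twice its weight. This does not decrease the quadratic form. All edges using $X$ are incident to $\kappa(X)$, so weighted degrees remain $\widetilde O(D)$.

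Every edge now joins adjacent stations. Sparsify again with ownership, and multiply the weights by $O(\log K)$. Then (11) gives (3) for the masses $m_s$. Each station has at most $q\lceil\beta\rceil$ single-agent satellites, so a suitable $T=\widetilde O(\sqrt\chi+\beta)$ satisfies all claims. ∎

## Appendix C: Operations on Stations and Satellites

### A. Local Gates and Cleaning

A *pair matrix* is $I-t(e_k-e_\ell)(e_k-e_\ell)^{\mathsf T}$. The case $t=1$ swaps two states. By swapping and then swapping back, we can apply a pair matrix to any two agents of a connected set $U$ in $O(|U|)$ steps.

A *gate* is a map of norm $O(1)$ on $O(1)$ agents that fixes $\mathbb 1$ and preserves the sum. Every gate is a product of $O(1)$ bounded pair matrices. To see this, note that the matrices $(e_k-e_\ell)(e_k-e_\ell)^{\mathsf T}$ span the symmetric maps of $\mathbb 1^\perp$, and hence generate its full matrix Lie algebra. Products of a bounded number of bounded pair matrices therefore cover a neighborhood of the identity. By compactness, and using one swap, they cover the orthogonal group of $\mathbb 1^\perp$. A singular value decomposition finishes the argument, since scaling one direction is orthogonally conjugate to a pair matrix.

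To *clean* a station or satellite is to average it exactly while retaining its register contents. Regard each register center as an object of mass two, and every other agent as an object of mass one.

Suppose the first $j$ objects agree. By linearity, take their value to be zero and the next object's value to be one. Let $t$ be their joint mean. The new object raises each earlier one to $t$ in turn, preserving the sum. Its own value stays at least $t$, so each exchange is a contraction. By induction, cleaning is an $O(1)$-stable sequence of length polynomial in the size of the set. Cleaning everywhere is the orthogonal projection onto $\mathcal Z\oplus\mathcal R\oplus\mathcal D$.

### B. Proof of Lemma 4

Every routine begins and ends with cleaning. Action (i) is a gate.

For an agent $h$ with distinct neighbors $p_j$, let

$$A(w)=I-\sum_jw_j(e_h-e_{p_j})(e_h-e_{p_j})^{\mathsf T}.$$

If $\sum_jw_j^2\le1$ and $|\sum_jw_j|\le1$, then $\|A(w)\|\le3$.

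Take a pair of states $(x,x)$ on the side of $h$, and pairs $(x_j+d_j,x_j-d_j)$ on the sides of the $p_j$. Using swaps, apply $A(w)$ to the first members and $A(-w)$ to the second members. Then average the pair at $h$. Direct calculation gives the simultaneous update

$$x\leftarrow x+\sum_jw_jd_j,\qquad x_j\leftarrow x_j-w_jd_j,\qquad d_j\leftarrow d_j+w_j(x-x_j). \tag{12}$$

This update is unchanged if $w_j$ is negated and the two members of pair $j$ exchange roles. Choosing signs greedily ensures $|\sum_j\pm w_j|\le1$. Thus (12) is available whenever $\sum_jw_j^2\le1$.

For (ii), apply (12) to port pairs, for which $d_j=0$. The centers do not change. Add the resulting $d_j$ to $a_j$, and average each port pair.

For (iii), do this twice with opposite signs. During the first use, temporarily add $b$ to the two active ports of $s$ and subtract it from the other two. The net addition to $a_j$ is $w_jb$.

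For (iv), let $C$ have $k$ satellites of size $\ell$, and put $d=x_s-x_C$. Place a port at the host. Apply weight $\omega=1/(k+1)$ on one edge to each satellite, and average each satellite. The port becomes $x_s-\omega kd$, and $x_C$ increases by $\omega d/\ell$.

Since $\omega k\ge\frac12$ and the other ports still hold $x_s$, a gate can recover $d$. It adds $wd$ to $b$ and sets the active port to the new value of $x_C$ minus $d$, compensating at another port. Repeating the exchange restores $x_C$. Cleaning restores $x_s$, because the sum is preserved. Deviations within $C$ are multiplied by $(1-\omega/\ell)^2$.

Each routine has a bounded number of $O(1)$-stable stages. Its length is polynomial in the sizes of the individual stations and satellites. ∎

### C. Proof of Lemma 5

We work at all stations in parallel, and treat each station's classes in turn.

*Satellites with at least two agents.* Consider a class of $k$ satellites of size $\ell\ge2$. Use two agents of each satellite as a temporary register. Apply (12) with a common weight $0\le w\le w_0=1/(4\sqrt k)$, cleaning before and after. In orthonormal coordinates this is

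$$\begin{bmatrix}I&G^{\mathsf T}\\G&I\end{bmatrix},\qquad (Gz)_j=\sqrt2\,w(x_s-x_j),$$

where $z$ now lists the station and the individual satellites. We have $\|G\|\le\frac12$. On deviations within the class, its singular value is $w\sqrt{2/\ell}$.

Apply this map, multiply the temporary registers by four, apply it with $-w$, and divide them by four. At singular value $\sigma$, the result is

$$P=\begin{bmatrix}1-4\sigma^2&-3\sigma\\3\sigma/4&1-\sigma^2/4\end{bmatrix}=\left(1-\tfrac{17}8\sigma^2\right)I+N.$$

Here $N^2=-\eta^2I$, where $\eta^2=\frac94\sigma^2-\frac{225}{64}\sigma^4\ge\sigma^2$. Also $\|N\|\le4\sigma$ and $\det P=(1-\sigma^2)^2$. For $\sigma>0$, define $\psi\in(0,\pi/2)$ by $\sin\psi=\eta/(1-\sigma^2)$. Then $\psi\ge\sigma$ and

$$P^n=(1-\sigma^2)^n\left(\cos(n\psi)I+\frac{\sin(n\psi)}{\eta}N\right).$$

Hence $\|P^n\|\le5$. For $n\ge2$, its upper-left entry has modulus at most $(1-\sigma^2)^2\sqrt{1+4\sigma^2}\le1$.

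Take $n=\lceil\pi\sqrt{8k\ell}\rceil$ and consider the singular value on deviations. As $w$ increases from zero to $w_0$, the angle $n\psi$ reaches $\pi$. The upper-left entry starts at one and is negative at that point. Choose $w$ where it vanishes.

Erasing the temporary registers before and after these $n$ rounds gives a contraction that equalizes the class exactly. The sequence is $O(1)$-stable, and $n=O(T)$.

*Single agents.* Index a class of $k=2^j$ agents by binary strings. For each bit, average the pairs that differ in that bit, one pair at a time through the host. This takes $O(k\log k)=\widetilde O(T)$ contractions.

*Merging classes.* Take two disjoint sets, each a union of classes of the station or the station itself. Let their sizes be $n_1,n_2$ and their means be $\bar x_1,\bar x_2$. By (iv), the single-row map $Gz=w(\bar x_1-\bar x_2)$ is admissible for all $w\le w_1$, where $1/w_1=\widetilde O(1)$.

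Its singular value is $w\sqrt{1/n_1+1/n_2}\ge w/T$. We can therefore choose $n=\widetilde O(T)$ and $w\le w_1$ so that $n\phi=\pi/2$ in (6). Then $C_n$ is the orthogonal projection that equalizes the two means.

Merge the classes one at a time and erase all registers. Each stage is $O(1)$-stable and has a contraction as its product. This proves the lemma. ∎

## Appendix D: Reconstruction

We build a map $\Gamma$ whose rows are weighted differences between nodes, and then reconstruct $(I-\Pi)z$ from $\Gamma z$ using contractions on registers.

A *split* replaces a content $b$ by $w_0b$ and places $w_jb$ in erased registers, where $w_0^2+\sum_jw_j^2\le1$. The targets lie in distinct adjacent stations, apart from $O(1)$ in the same station. By (i) and (iii), a split costs $\widetilde O(1)$ steps. We handle one agent of the source station at a time and rescale the remainder, so that each stage is a contraction. A *merge* is the transpose of a split. Any concatenation of these operations is $O(1)$-stable.

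### A. A Forest of Stations

We first partition the stations into rooted trees. Each tree will have mass at most $6T^2$, and each subtree below a root will have mass less than $2T$. If there are several trees, each will have mass at least $T$.

If $K<2T$, take any spanning tree. Otherwise, choose a maximal family of disjoint connected sets having mass at least $T$ and at most $T$ stations. Every remaining component has mass less than $T$. Assign these components fractionally to adjacent stations in proportion to $y$. By (4) and rounding, each station receives mass at most $2T^2+T$.

Take a rooted spanning tree of each chosen set, and attach spanning trees of its assigned components. Working upward, cut off a subtree whenever its remaining mass reaches $T$. Its mass is at most $T^2+(2T^2+T)+T^2$, accounting for its root, the root's assigned components, and its other children. Any final remainder has mass less than $T$ and is adjacent to the root of a tree already cut off. Attach it there. This gives the required forest, which has depth at most $2T$.

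Add each body as a leaf below its station. Let $n_v$ count the agents in the subtree of node $v$. Put $\theta_v=1/T$ if $v$ is the heaviest station child of its parent, breaking ties arbitrarily. Put $\theta_v=1$ for every other non-root node. The sum $\Theta_v$ of these numbers from the root to $v$ is at most $\Theta=3+\log_2K$.

For each $v$ with parent $u$, include in $\Gamma$ the row

$$g_v=\sqrt{n_v/\theta_v}\,(x_v-x_u).$$

The weights $y^F_v=n_v/\theta_v$ have weighted degrees $O(T^2)$. Let $r(v)$ be the root of $v$. Define $\zeta_v=\sqrt{n_v/\Theta_v}\,(x_v-x_{r(v)})$, with $\zeta=0$ at roots. Then

$$\zeta_v=\sqrt{\frac{\Theta_u}{\Theta_v}}\left(\sqrt{\frac{n_v}{n_u}}\,\zeta_u\right)+\sqrt{\frac{\theta_v}{\Theta_v}}\,g_v.$$

This is a split followed by a merge. The split leaves $\sqrt{|u|/n_u}\,\zeta_u$ at $u$. Proceeding level by level and scaling down, we obtain in $\widetilde O(T)$ steps the numbers

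$$\sqrt{|v|/\Theta}\,(x_v-x_{r(v)}). \tag{13}$$

If there is only one tree, continue with Subsection D.

Otherwise, let $M_r$ be the mass of the tree rooted at $r$, and set $M_s=0$ at other stations. Since (13) was obtained by contractions,

$$\sum_sm_s(f_s-f_{r(s)})^2\le\Theta E_{y^F}(f).$$

Consequently, (3) holds on stations with masses $\nu_s=m_s+M_s$ and weights $\bar y=3y+2\Theta y^F$. The total mass is $2K$. The largest weighted degree is $\bar D=\widetilde O(T^2)$.

### B. Walks Between Roots

For each station $r$, solve the heat equation

$$\nu_v\,\partial_th_r(t,v)=\sum_u\bar y_{uv}\big(h_r(t,u)-h_r(t,v)\big),\qquad h_r(0,\cdot)=\mathbb 1_r/\nu_r.$$

Reversibility gives $\sum_rM_rh_r(t,v)\le1$. Put $t_0=\ln(4\sqrt{2K})$. By (3), the distribution $\nu h_r(t_0,\cdot)$ is within total variation $1/8$ of $\nu/(2K)$. Define

$$\varphi_r(e)=\bar y_e\int_0^{t_0}\nabla_eh_r\,dt,\qquad I_r(t)=\sum_{e=\{u,v\}}\bar y_e\frac{(\nabla_eh_r)^2}{h_r(t,u)+h_r(t,v)}.$$

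The entropy $\sum_v\nu_vh_r\ln h_r$ starts at most at zero and stays at least $-\ln(2K)$. It decreases at rate at least $2I_r$, since $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$. Thus $\int I_r\,dt\le\frac12\ln(2K)$.

Put $\Lambda=t_0\ln(2K)$. Cauchy–Schwarz over time and edges gives the first bound below. Cauchy–Schwarz over time and roots gives the second, for every $\alpha\ge0$:

$$\sum_e|\varphi_r(e)|\le\sqrt{\Lambda\bar D},\qquad \sum_e\frac1{\bar y_e}\Big(\sum_rM_r\alpha_r|\varphi_r(e)|\Big)^2\le\Lambda\sum_rM_r\alpha_r^2. \tag{14}$$

Set $d_e(\alpha)=\bar y_e^{-1}\sum_rM_r\alpha_r|\varphi_r(e)|$ and $(Z\alpha)_r=\sum_e|\varphi_r(e)|\,d_e(\alpha)$. The operator $Z$ has nonnegative entries and is self-adjoint on $\ell^2(M)$. By (14), its norm is at most $\Lambda$. Hence $\alpha=\sum_{j\ge0}(Z/(2\Lambda))^j\mathbb 1$ is positive and satisfies $Z\alpha\le2\Lambda\alpha$. Define lengths

$$\theta_{r,e}=d_e(\alpha)/\alpha_r+1/T.$$

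They satisfy

$$\sum_e|\varphi_r(e)|\,\theta_{r,e}\le L\triangleq2\Lambda+\frac{\sqrt{\Lambda\bar D}}T=\widetilde O(1),\qquad \sum_r\frac{M_r|\varphi_r(e)|}{\theta_{r,e}}\le\bar y_e. \tag{15}$$

The flow $\varphi_r$ carries a unit mass from $r$ to $\nu h_r(t_0,\cdot)$. Decompose it into simple paths and discard cycles. This gives a random path from $r$ that uses edge $e$ with probability at most $|\varphi_r(e)|$. By (15), its $\theta_{r,\cdot}$-length is at most $8L$ with probability at least $7/8$.

Restricted to this event, the endpoint distribution overlaps $\nu/(2K)$ in mass at least $3/4$. The restricted distributions of any two roots therefore overlap in mass at least $1/2$. Sample a common endpoint from the normalized overlap, and then sample the two conditional paths.

The result is a walk between the roots. Its length is at most $16L$ when each half uses its own root's lengths, so it has at most $16LT$ edges. The half from $r$ uses $e$ with probability at most $2|\varphi_r(e)|$. In particular, the station graph has diameter $\widetilde O(T)$.

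### C. Differences Between Roots

Give root $r$ a number $k_r$ of indices, where $\lfloor M_r/T\rfloor\le k_r\le2\lfloor M_r/T\rfloor$. Choose these numbers so that their total is a power of two, $2^H$. Divide each root's indices into *segments* according to the binary expansion of $k_r$. List all segments by decreasing size, so that each is a dyadic interval in $\{0,\dots,2^H-1\}$.

For each index and each bit $j=1,\dots,H$, independently sample a walk to its root from the root of the index differing in bit $j$. Define

$$y^W_e=\sum_{\text{traversals of }e}T/\theta,$$

where $\theta$ is the length of that traversal. By (15), $\mathbb Ey^W_e\le8H\bar y_e$. One walk contributes at most $4T^2$ to any weighted degree. By a Chernoff bound, we can fix walks for which all weighted degrees are $\widetilde O(T^2)$. Since $\theta\le8L$ and $k_r=O(T)$, each station is then visited at most $V=\widetilde O(T)$ times. Include the rows $\sqrt{y^W_e}\,\nabla_ex$ in $\Gamma$.

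For any one bit, all its walks can carry one register each in $\widetilde O(T)$ steps. Start them at independent uniform times in $\{1,\dots,V\}$, and move one edge per time unit. The expected number at any station and time is at most one. Since $T$ is polynomially bounded in $K$, Chernoff and union bounds give a schedule with $O(\log K)$ walks per station at all times. Each time unit decomposes into $O(\log K)$ matchings, along which contents move by splits.

Let $F_j$ flip bit $j$, counted from the least significant bit. Put $P_j=(I+F_j)/2$, and let $Q$ average within segments. Store vectors in the range of $Q$ isometrically, with one register per segment. We need two operations.

*Applying $QP_jQ$.* Split off an equal share of a segment's register whenever one of its walks departs. Merge arriving shares into a second register of the destination segment, with equal final coefficients. This applies $QF_jQ$. One further split and merge gives $QP_jQ$.

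*Computing differences.* Let $\xi$ assign to each index the value $x_r$ of its root. Split the reading of each edge among its traversals, giving $\sqrt{T/\theta}\,\nabla_ex$ to a traversal of length $\theta$. The definition of $y^W$ makes this an isometry.

A walk that has covered length $t$ holds $\sqrt{T/t}$ times the difference between its current and initial values of $x$. It maintains this by merging the next reading with coefficients $\sqrt{t/(t+\theta)}$ and $\pm\sqrt{\theta/(t+\theta)}$. Scaling down and merging at the destinations yields $\sqrt{T/(16L)}\,Q(I-F_j)\xi$.

The product $P_j\cdots P_1$ averages dyadic intervals of length $2^j$, so it preserves the range of $Q$. Also, $(I-F_j)\xi$ vanishes on segments of length at least $2^j$, and every shorter segment lies in one interval of length $2^{j-1}$. If $c$ is the mean of $\xi$, telescoping therefore gives

$$\xi-c\mathbb 1=\frac12\sum_{j=1}^H(QP_{j-1}Q)\cdots(QP_1Q)\,Q(I-F_j)\xi.$$

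Compute these terms in turn and merge them with equal final coefficients. The largest segment of root $r$ has at least $M_r/(4T)$ indices. After scaling its register down, root $r$ holds

$$\gamma_1\sqrt{M_r}\,(x_r-c), \tag{16}$$

where $\gamma_1$ is common to all roots and $1/\gamma_1=\widetilde O(1)$.

### D. Proof of Lemma 6

Split (16) down each tree, so that node $v$ receives $\gamma_1\sqrt{|v|}\,(x_{r(v)}-c)$. Merge this with (13) to obtain $\gamma_2\sqrt{|v|}\,(x_v-c)$, where $1/\gamma_2=\widetilde O(1)$. If there is only one tree, (13) already has this form.

Take a breadth-first spanning tree of the stations, with bodies as leaves. Splitting down this tree maps a scalar to that multiple of the unit vector $(\sqrt{|v|/K})_v$. Its transpose followed by itself applies $\Pi$. One further split and merge applies $(I-\Pi)/2$. Since the diameter is $\widetilde O(T)$, we have built in $\widetilde O(T)$ steps a contraction $Y_0$ with

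$$Y_0\Gamma z=\gamma(I-\Pi)z\quad(z\in\mathcal Z_0),\qquad1/\gamma=\widetilde O(1).$$

Store each row of $\Gamma$ at the owner of its edge. Forest edges are owned by the child, and body edges by the station. Each station needs $O(\log K)$ registers for rows, segments and walks. For large $K$ the constant does not depend on $c_0$, so the registers suffice.

It remains to check admissibility. Select at most one owned edge per station, excluding body edges. The selected graph has at most one cycle per component and is 3-colorable. Group its edges by the color of the non-owning endpoint and by the position of the attaching agent within that station. Each group consists of disjoint stars of the form used in (ii). Thus $\widetilde O(1)$ groups cover all such rows.

Extend the body rows to $\mathcal Z$ by using the body's mean. Each is then a sum of $\widetilde O(1)$ terms of type (iv). Every group has norm $\widetilde O(T)$, so $G=\Gamma/T'$ is admissible for some $T'=\widetilde O(T)$. It satisfies $G\mathbb 1=0$ and $\operatorname{range}G^{\mathsf T}\subseteq\mathcal Z_0$.

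Let $n$ be the least power of two with $n\ge T'/\gamma$, and set $Y=\frac{T'}{n\gamma}Y_0$. This proves (7). ∎

## Appendix E: Proof of Theorem 2

Attach $k$ leaves, $k$ two-agent paths, and one path of sufficiently large constant length to a hub. Then $K=3k+O(1)$ and $\beta\ge k$. Lemma 1 gives the second claim.

For the first claim, use the hub and the constant-length path as a station. The leaves form one class, and the two-agent paths form another. Let $\mathcal L$ be the space of vectors supported on the leaves and summing to zero. We alternate two stages.

*Stage 1.* Let $R$ average each two-agent path and apply weight $1/(k+1)$ on every hub–leaf edge. It is a contraction, and afterward the hub's value equals the mean of the leaves. Let $A$ have weight $w=1/\sqrt{2k}$ on hub–leaf edges and weight $-w$ on edges from the hub to the two-agent paths. Then $\|A\|\le3$.

The product $RAR$ acts on mutually orthogonal subspaces as follows:

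- It multiplies $\mathcal L$ by a number in $[0,1-w]$.
- It annihilates differences within two-agent paths.
- It multiplies deviations between those paths by $1+w/2$.
- It multiplies the difference between the hub–leaf mean and the mean of those paths by $1+w/2+wk/(k+1)$.

On the remaining directions it is zero or the identity. Hence $\|RAR\|\le1+3w/2$. Repeating it $\lceil1/w\rceil$ times is $O(1)$-stable, preserves $\mathcal L^\perp$, and shrinks $\mathcal L$ by a factor of at least $e$.

*Stage 2.* Equalize the two-agent paths as in the proof of Lemma 5. Equalize the means of the two classes, and then equalize their union with the station. Erase the registers. These operations do not require $k$ to be a power of two. The station size, satellite sizes and number of classes are bounded, so this takes $O(\sqrt k)$ steps and is $O(1)$-stable. It acts as $\Pi$ on $\mathcal L^\perp$ and as a contraction on $\mathcal L$.

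The two stages together have length $O(\sqrt K)$. Their product is a contraction within distance $1/e$ of $\Pi$. Repeating them $\lceil\ln(1/\epsilon)\rceil$ times proves the first claim. ∎
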